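# Sharp growth thresholds for the reshuffled Halpern-type proximal point algorithm in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many resolvents one step of the Halpern-type proximal point algorithm can contain. Consider a nonexpansive mapping $T$ and countably many monotone operators with the range condition on a complete CAT(0) space, and assume that they have a common solution. Step $n$ applies the first $N_n$ resolvents in an independent, uniformly random order, then $T$, and then an anchor of weight $1/(n+1)$. Let $N_n$ be nondecreasing and unbounded. We prove that the iterates converge in mean square to the solution nearest the anchor, for every such problem, if and only if $N_n=O(n^2)$. When $T$ is the identity, the exact condition is $N_n=o(n^3)$. For subdifferentials it is $\log N_n=o(n)$, and there is no condition if in addition $T$ is the identity. Necessity is shown by examples in the plane and in $\ell^2$. For comparison, convergence under every deterministic order requires exactly $N_n=o(n)$ in each complete CAT(0) space that is not an $\mathbb R$-tree.

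**Keywords** Monotone inclusion problem · Resolvent · Halpern iteration · Random reshuffling · CAT(0) space · Lower bound

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 90C25

## 1 Introduction

A geodesic space $(X,d)$ is CAT(0) if its geodesic triangles are at least as thin as their Euclidean comparison triangles. We write $[x,y]$ for the segment from $x$ to $y$, and $tx\oplus(1-t)y$ for its point at distance $(1-t)d(x,y)$ from $x$. The space is *proper* if its closed balls are compact. It is an *$\mathbb R$-tree* if $[x,y]\cap[y,z]\cap[z,x]\neq\emptyset$ for all $x,y,z$.

Berg and Nikolaev [5] defined the pairing
$$\langle\overrightarrow{ab},\overrightarrow{cd}\rangle=\tfrac12\big(d^2(a,d)+d^2(b,c)-d^2(a,c)-d^2(b,d)\big).$$
The dual space $X^*$ of [1] consists of the functionals $[t\overrightarrow{ab}]=t\langle\overrightarrow{ab},\cdot\rangle$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent of order $\lambda>0$ is
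$$J_\lambda^Ax=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\},$$
and $A$ satisfies the *range condition* if these sets are always nonempty [10]. In a Hilbert space these are the usual notions, and maximal monotone operators satisfy the range condition.

Rockafellar [14] proved weak convergence of the proximal point algorithm in Hilbert spaces. Kamimura and Takahashi [9] obtained strong convergence by adding an anchor, and Ranjbar and Khatibzadeh [13] carried this over to CAT(0) spaces. Ugwunnadi, Izuchukwu and Mewomo [18] combined $N$ resolvents $J_1,\dots,J_N$ with a nonexpansive mapping $T$:
$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)\,T\circ J_N\circ\cdots\circ J_1x_n. \tag{1.1}$$
Their Theorem 3.2 gives strong convergence to a common solution, if one exists, under the conditions

C1: $\alpha_n\to0$;  C2: $\sum\alpha_n=\infty$;  C3: $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

It rests on their Theorem 3.1, whose mechanism is as follows. If a sweep through the resolvents brings a point no closer to a common zero, then every resolvent fixes that point.

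In this paper we determine how far the finiteness of the family can be relaxed when the sweeps are shuffled. Given resolvents $J_1,J_2,\dots$, integers $N_n\to\infty$ and permutations $\pi_n$ of $\{1,\dots,N_n\}$, we consider
$$\begin{cases}y_n=J_{\pi_n(N_n)}\circ\cdots\circ J_{\pi_n(1)}x_n,\\ x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Ty_n.\end{cases}\tag{1.2}$$
The order is *random* if the $\pi_n$ are independent and uniformly distributed.

Take $\alpha_n=1/(n+1)$ and $N_n$ nondecreasing. Each entry of the following table is necessary and sufficient for convergence on all solvable problems of the indicated class, in all complete CAT(0) spaces. For random orders, convergence means convergence in mean square.

| Order and operators | $T$ nonexpansive | $T=I$ |
|---|---|---|
| random order, monotone operators | $N_n=O(n^2)$ | $N_n=o(n^3)$ |
| random order, subdifferentials | $\log N_n=o(n)$ | no restriction |
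| all deterministic orders, either class | $N_n=o(n)$ | $N_n=o(n)$ |

The first two rows are our main results. They show that the mapping $T$, which is the addition made in [18], changes the threshold. The borderline cases also differ: quadratic growth is allowed in the first column, while cubic growth is not allowed in the second. The last row is a benchmark for the worst order. The natural order $\pi_n=\mathrm{id}$ needs no restriction (Proposition 3.5), so shuffling improves on the worst order but can also destroy convergence.

Behind the table are inequalities for a single random sweep through $N$ resolvents. They bound the squared residual of each operator by the expected decrease of the squared distance to a common zero. The factor is of order $N^{1/2}$ before the sweep and $N^{1/3}$ after it. For subdifferentials the factors are of order $\log N$ and $1$. The three unbounded factors are optimal up to constants.

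Countable families have been treated under a summability condition on successive mappings by Aoyama et al. [2] and, in CAT(0) spaces, by Saejung [15]. Censor and Nisenbaum [6] treat them by averaging compositions. The closest work on shuffled sweeps concerns stochastic gradient methods and continual learning [3, 7, 11, 12]. In particular, Attia et al. [3] bound the expected *average* loss of $N$ smooth convex functions on $\mathbb R^d$ with a common minimizer, after one shuffled sweep, by $O(N^{-1/2})$ times the squared initial distance. Our inequalities concern each operator separately and use only the *decrease* of that distance, which is what the anchored method requires. We know of no earlier growth thresholds for (1.2) with random orders.

We borrow several ideas. Coupling a permutation with a slightly altered one is standard in the analysis of reshuffling [3, 11, 12]. Comparing later iterates with an earlier one is due to Shamir and Zhang [16]. Banach limits were used for Halpern's iteration in [15, 17]. The turning of a vector by many projections at little cost appears in [7, 8].

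## 2 Preliminary

From now on $X$ is a complete CAT(0) space. Replacing each operator $A$ by $\lambda A$, we take all resolvents to have order $1$. The fixed point set of $S$ is denoted by $F(S)$.

**Lemma 2.1** [4, 5] *For all points of $X$ and $t\in[0,1]$:*

(i) $d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)$;

(ii) $d(tx\oplus(1-t)y,\,tx\oplus(1-t)z)\le(1-t)d(y,z)$;

(iii) $\langle\overrightarrow{ab},\overrightarrow{cd}\rangle\le d(a,b)d(c,d)$.

*The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. The fixed point set of a nonexpansive mapping is closed and convex.*

**Lemma 2.2** [10], [18, Remark 2.10] *Let $A$ be monotone with the range condition. Its resolvent $J$ is single-valued and nonexpansive, $F(J)=A^{-1}(0)$, and*
$$d^2(Jx,p)+d^2(x,Jx)\le d^2(x,p)\qquad(x\in X,\ p\in A^{-1}(0)).\tag{2.1}$$
*The subdifferential $\partial f$ of a proper, convex, lower semicontinuous function is such an operator. Its zeros are the minimizers of $f$, and its resolvent satisfies*
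$$2f(Jv)+d^2(v,Jv)+d^2(Jv,w)\le2f(w)+d^2(v,w)\qquad(v,w\in X).\tag{2.2}$$
*If $f$ is the indicator function of $K$, then $J=P_K$.*

A *mean* on a closed ball $B$ is a positive linear functional $\mathbb M$ on the bounded real functions on $B$ with $\mathbb M1=1$. Means satisfy Minkowski's inequality.

**Lemma 2.3** *Let $\mathbb M$ be a mean on $B$ and put $\phi(z)=\mathbb M\,d^2(\cdot,z)$. Then $\phi$ has a unique minimizer $b$, called its centre. It lies in $B$, and*
$$\phi(z)\ge\phi(b)+d^2(z,b)\qquad(z\in X).\tag{2.3}$$
*If $S$ is nonexpansive and $\delta^2=\mathbb M\,d^2(\cdot,S\,\cdot)$, then*
$$\sqrt{\phi(Sz)}\le\sqrt{\phi(z)}+\delta\qquad(z\in X).\tag{2.4}$$
*In particular, $Sb=b$ if $\delta=0$.*

*Proof* The function $\phi$ is continuous and inherits the inequality of Lemma 2.1(i). So minimizing sequences are Cauchy, and a minimizer $b$ exists. Applying that inequality on $[b,z]$ near $b$ gives (2.3). Since $\phi(P_Bb)\le\phi(b)$, we have $b\in B$. Finally, (2.4) follows from $d(v,Sz)\le d(v,Sv)+d(v,z)$. ∎

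## 3 Main results

Throughout, the $A_i$ are monotone operators with the range condition, and $J_i$ is the resolvent of $A_i$. The *residual* $\rho_i(z)=d(z,J_iz)$ is a $2$-Lipschitz function of $z$.

**Theorem 3.1** *Let $p$ be a common zero of $A_1,\dots,A_N$, and let $\pi$ be a uniformly random permutation of $\{1,\dots,N\}$. For $x\in X$, put*
$$z_0=x,\qquad z_s=J_{\pi(s)}z_{s-1},\qquad \ell=d^2(x,p)-\mathbb E\,d^2(z_N,p).$$
*Then, for every $i\le N$,*
$$\rho_i^2(x)\le27N^{1/2}\ell,\qquad\mathbb E\rho_i^2(z_N)\le36N^{1/3}\ell.$$

*Proof* Write $\|\cdot\|_2$ for the $L^2$ norm. Put $g_s=\|\rho_i(z_s)\|_2$ and $\ell_r=\mathbb E[d^2(z_r,p)-d^2(z_{r+1},p)]$. Then $\sum_{r<N}\ell_r=\ell$, and (2.1) gives
$$\|d(z_r,z_{r+k})\|_2^2\le k(\ell_r+\dots+\ell_{r+k-1}).\tag{3.1}$$

We first show that
$$\sum_{s=0}^Ng_s^2\le10N\ell.\tag{3.2}$$
Let $\tilde z_0,\dots,\tilde z_{N-1}$ be the trajectory of $x$ when $i$ is deleted from the order. The index $S=\pi^{-1}(i)-1$ is uniform on $\{0,\dots,N-1\}$ and independent of this trajectory. Hence $D=d(z_S,z_{S+1})=\rho_i(\tilde z_S)$ satisfies
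$$\frac1N\sum_{s<N}\mathbb E\rho_i^2(\tilde z_s)=\mathbb ED^2\le\ell.$$
We have $z_s=\tilde z_s$ for $s\le S$, and $d(z_s,\tilde z_{s-1})\le D$ for $s>S$. Therefore
$$\sum_{s=0}^N\rho_i^2(z_s)\le\sum_{s<N}\rho_i^2(\tilde z_s)+\sum_{s<N}\big(\rho_i(\tilde z_s)+2D\big)^2.$$
By Minkowski's inequality, the right side has expectation at most $N\ell+9N\ell$. This proves (3.2).

Next, delete the factors in positions $r+1,\dots,r+k$. The resulting end point has the distribution of $z_{N-k}$ and lies within $d(z_r,z_{r+k})$ of $z_N$. This gives the second of the inequalities
$$g_0\le g_s+2\|d(z_0,z_s)\|_2,\qquad g_N\le g_{N-k}+2\|d(z_r,z_{r+k})\|_2\quad(r+k\le N),\tag{3.3}$$
and the first is immediate.

By (3.2), some $s\le N^{1/2}$ has $g_s^2\le10N^{1/2}\ell$. Then (3.1) and (3.3) give $g_0^2\le(\sqrt{10}+2)^2N^{1/2}\ell$.

Likewise, some $k\le N^{2/3}$ has $g_{N-k}^2\le10N^{1/3}\ell$. If $k\ge1$, the sweep contains at least $N/(2k)$ disjoint blocks of $k$ steps. By (3.1), one of them satisfies
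$$\|d(z_r,z_{r+k})\|_2^2\le2k^2\ell/N\le2N^{1/3}\ell.$$
Thus $g_N^2\le(\sqrt{10}+2\sqrt2)^2N^{1/3}\ell$. ∎

**Standing assumptions.** The mapping $T:X\to X$ is nonexpansive, $Z=\bigcap_{i\ge1}A_i^{-1}(0)$, and $\Gamma=F(T)\cap Z\ne\emptyset$. The weights $\alpha_n\in(0,1)$ satisfy C1–C3, and $N_n\to\infty$. The sequence $\{x_n\}$ is generated by (1.2) from arbitrary $u,x_1\in X$, with a random or a deterministic order.

Put $p=P_\Gamma u$ and $R=\max\{d(u,p),d(x_1,p)\}$. The closed ball $B$ of radius $R$ about $p$ is convex and invariant under $T$ and all $J_i$. So it contains all the points generated. Define
$$a_n=\mathbb E\,d^2(x_n,p),\qquad L_n=a_n-\mathbb E\,d^2(y_n,p)\ge0.$$
Let $\mathcal U$ be a free ultrafilter along which $a_{m+1}$ tends to $a=\limsup a_m$. For a bounded or nonnegative sequence $\{\xi_n\}$, set
$$\mu(\xi_n)=\lim_{m\to\mathcal U}\sum_{n=1}^mw_{m,n}\xi_n,\qquad w_{m,n}=\alpha_n\prod_{j=n+1}^m(1-\alpha_j).$$

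By C2, $\mu(1)=1$ and finitely many terms do not affect $\mu$. Moreover,
$$|w_{m,n}-w_{m,n-1}|\le|\alpha_n-\alpha_{n-1}|\prod_{j=n+1}^m(1-\alpha_j)+\alpha_{n-1}w_{m,n}.$$
By C1–C3, the sum of the right side over $2\le n\le m$ tends to $0$. Summation by parts then shows that $\mu$ is shift invariant on bounded sequences.

Let $b$ be the centre of $\phi(z)=\mu(\mathbb E\,d^2(x_n,z))$. Since $d(x_{n+1},Ty_n)\le2R\alpha_n$, shift invariance gives
$$\phi(Tz)\le\mu\big(\mathbb E\,d^2(y_n,z)\big)\qquad(z\in X).\tag{3.4}$$

**Lemma 3.2** *We have $\mu(L_n/\alpha_n)\le R^2$. If $b\in Z$, then $a_n\to0$. In particular, $a_n\to0$ if $\mu(\mathbb E\rho_i^2(x_n))=0$ for every $i$.*

*Proof* Lemma 2.1(i) and the identity $d(u,x_{n+1})=(1-\alpha_n)d(u,Ty_n)$ give
$$a_{n+1}\le(1-\alpha_n)(a_n-L_n)+\alpha_n\big[d^2(u,p)-\mathbb E\,d^2(u,x_{n+1})\big].\tag{3.5}$$
Iterating and passing to the limit along $\mathcal U$, we obtain
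$$a+\phi(u)+\mu(L_n/\alpha_n)\le d^2(u,p).$$
This proves the first claim.

If $b\in Z$, then $d(y_n,b)\le d(x_n,b)$. So (3.4) gives $\phi(Tb)\le\phi(b)$, and hence $b\in\Gamma$. By (2.3), $\phi(u)\ge d^2(u,b)\ge d^2(u,p)$, which forces $a=0$. The last claim follows from Lemma 2.3. ∎

**Theorem 3.3** *Under the standing assumptions, let the order be random. Then $\mathbb E\,d^2(x_n,P_\Gamma u)\to0$ in each of the following cases:*

(i) $\sup_n\alpha_n^2N_n<\infty$;

(ii) *$T=I$ and $\alpha_n^3N_n\to0$;*

(iii) *$T=I$ and $X$ is proper.*

*Proof* Let $\Psi_{n,s}=J_{\pi_n(s)}\circ\cdots\circ J_{\pi_n(1)}$ and $z_{n,s}=\Psi_{n,s}x_n$.

**Case (i).** By Lemma 3.2, $H=\mu(\sqrt{N_n}L_n)$ is finite. For $t>0$ put $k_n=\min\{\lceil t\sqrt{N_n}\rceil,N_n\}$. Let $S_n$ be uniform on $\{0,\dots,k_n-1\}$ and independent of everything else. Define
$$\mathbb M_tg=\mu\big(\mathbb E\,g(z_{n,S_n})\big),\qquad\phi_t(z)=\mathbb M_td^2(\cdot,z),\qquad\delta_i(t)^2=\mathbb M_t\rho_i^2,$$
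and let $b_t$ be the centre of $\phi_t$.

After $s$ steps of a sweep, the next index is uniform among the unused ones. A given index has been used with probability $s/N_n$, and $\rho_i\le R$ on $B$. Hence, for fixed $i_0$ and large $n$,
$$\sum_{i\le i_0}\mathbb E\rho_i^2(z_{n,s})\le N_n\,\mathbb E\,d^2(z_{n,s},z_{n,s+1})+i_0R^2\frac{s}{N_n}.$$
Average over $s<k_n$, apply $\mu$, and let $i_0\to\infty$. This yields
$$\sum_{i\ge1}\delta_i(t)^2\le H/t.\tag{3.6}$$

Since $\sqrt{\phi_t}\le2R$ on $B$, (2.3) and repeated use of (2.4) give
$$d^2(\Psi_{n,s}b_t,b_t)\le\phi_t(\Psi_{n,s}b_t)-\phi_t(b_t)\le4R\sum_{j\le s}\delta_{\pi_n(j)}(t).$$
The last sum has expectation $(s/N_n)\sum_{i\le N_n}\delta_i(t)$. The partial sums of a square summable sequence are $o(\sqrt N)$. So, for every $t'>0$,
$$\lim_{n\to\infty}\ \max_{s\le t'\sqrt{N_n}}\mathbb E\,d^2(\Psi_{n,s}b_t,b_t)=0.\tag{3.7}$$

By (3.1), $\mu(\mathbb E\,d^2(x_n,z_{n,S_n}))\le tH$. Thus $|\phi_t-\phi|\le4R\sqrt{tH}$ on $B$, and (2.3) shows that $b_t\to b$ as $t\to0$. Since the $\Psi_{n,s}$ are nonexpansive, (3.7) also holds with $b$ in place of $b_t$. From $d(z_{n,s},b)\le d(x_n,b)+d(\Psi_{n,s}b,b)$ we conclude that
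$$\phi_t(b)\le\phi(b)\qquad\text{for all }t>0.\tag{3.8}$$

Let $\mathbb M_\infty$ be the limit of $\mathbb M_t$ along a free ultrafilter on the positive integers. Let $\phi_\infty$ and $c$ be its associated function and centre. By (3.6), $\mathbb M_\infty\rho_i^2=0$ for every $i$, so $c\in Z$. Consequently $d(y_n,c)\le d(z_{n,s},c)$ for all $s$. Combining (3.4), (2.3) and (3.8), we get
$$\phi(b)\le\phi(Tc)\le\phi_\infty(c)\le\phi_\infty(b)-d^2(b,c)\le\phi(b)-d^2(b,c).$$
Hence $b=c\in Z$, and Lemma 3.2 applies.

**Case (ii).** Theorem 3.1, applied conditionally on $x_n$, gives
$$\mathbb E\rho_i^2(y_n)\le36N_n^{1/3}L_n=o(1)\,L_n/\alpha_n.$$
So $\mu(\mathbb E\rho_i^2(y_n))=0$. Since $d(x_{n+1},y_n)\le2R\alpha_n$, the same holds with $x_n$ in place of $y_n$. Apply Lemma 3.2.

**Case (iii).** Let $\varepsilon>0$. By compactness, there are $K$ and $i_0$ such that $d^2(z,Z)\le\varepsilon+K\sum_{i\le i_0}\rho_i^2(z)$ on $B$. Since $d(y_n,Z)\le d(z_{n,s},Z)$ for every $s$, (3.2) gives
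$$\mathbb E\,d^2(y_n,Z)\le\varepsilon+10Ki_0L_n$$
for large $n$. As $\mu(L_n)=0$ and $\rho_i\le2d(\cdot,Z)$, we can finish as in Case (ii). ∎

**Corollary 3.4** *Let the order be random, $\alpha_n=1/(n+1)$ and $N_n=\lceil n^\beta\rceil$ with $\beta>0$. If $\beta<2$, or if $T=I$ and $\beta<3$, then $x_n\to P_\Gamma u$ almost surely.*

*Proof* By (3.5), $nL_n\le R^2+na_n-(n+1)a_{n+1}$. Hence $\sum_{n\le m}nL_n\le(m+1)R^2$, and so $\sum n^{-\varepsilon}L_n<\infty$ for every $\varepsilon>0$. Theorem 3.1 now gives $\sum\alpha_n\mathbb E\rho_i^2(x_n)<\infty$. When $T=I$, we use its second inequality together with $d(x_{n+1},y_n)\le2R\alpha_n$.

Thus, almost surely, $\sum\alpha_n\rho_i^2(x_n)<\infty$ for all $i$. Regard such a realization as a deterministic order. Since $w_{m,n}\le\alpha_n$, dominated convergence gives $\mu(\rho_i^2(x_n))=0$. Apply Lemma 3.2. ∎

The next result is the deterministic benchmark.

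**Proposition 3.5** *Under the standing assumptions, let the order be deterministic. Then $x_n\to P_\Gamma u$ if $\alpha_n\pi_n^{-1}(i)\to0$ for each $i$. This holds in particular if $\alpha_nN_n\to0$ or $\pi_n=\mathrm{id}$. If $X$ is an $\mathbb R$-tree, no condition is needed.*

*Proof* Let $z_0,z_1,\dots$ be the points of sweep $n$, and let $s=\pi_n^{-1}(i)$. By (2.1),
$$\rho_i(x_n)\le d(z_0,z_s)+d(z_0,z_{s-1})\le2\sqrt{sL_n}.$$
Lemma 3.2 gives the first claim.

In an $\mathbb R$-tree, $(v|w)=\frac12(d(v,p)+d(w,p)-d(v,w))$ is the length of $[p,v]\cap[p,w]$. So for each $k\ge1$ there is $j\le k$ with $(z_0|z_k)\ge(z_{j-1}|z_j)$. The numbers $r_j=d(z_j,p)$ are nonincreasing, whence
$$d(z_0,z_k)\le r_0-r_{j-1}+d(z_{j-1},z_j)\le2\sqrt{L_n}.$$
Thus $\rho_i^2(x_n)\le16L_n$, and Lemma 3.2 applies again. ∎

For the lower bounds we add a regularity condition:

C4: $1/\alpha_{n+1}-1/\alpha_n\le\kappa$ for some $\kappa\ge0$ and all $n$.

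The weights $(n+1)^{-\theta}$ with $0<\theta\le1$ satisfy C1–C4.

**Theorem 3.6** *Let $\{\alpha_n\}\subset(0,1)$ satisfy C1–C4, and let $N_n\to\infty$ be nondecreasing. In each case below there is a problem with $\Gamma=\{p\}$, and an anchor $u$, such that $\mathbb E\,d^2(x_n,p)\not\to0$ for every $x_1$.*

(i) *If $\sup\alpha_n^2N_n=\infty$: random order, $X=\mathbb R^2$, maximal monotone operators, and $T$ a quarter turn.*

(ii) *If $\alpha_n\log N_n\not\to0$: random order, $X=\mathbb R^2$, resolvents that are metric projections, and $T$ a quarter turn.*

(iii) *If $\alpha_n^3N_n\not\to0$: random order, $X=\ell^2$, skew-symmetric operators of finite rank, and $T=I$.*

(iv) *If $\alpha_nN_n\not\to0$: a suitable deterministic order, any prescribed complete CAT(0) space $X$ that is not an $\mathbb R$-tree, projections onto segments, and $T=I$.*

The iterates are bounded, so they also fail to converge to $p$ in probability. By Theorem 3.3(iii), no finite-dimensional example exists in (iii). We prove Theorem 3.6 in Section 4.2.

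## 4 Application and examples

### 4.1 Application to minimization problems

Let $A_i=\partial f_i$, where each $f_i$ is proper, convex and lower semicontinuous. Then $Z$ is the set of common minimizers.

**Theorem 4.1** *For such operators, in the notation of Theorem 3.1,*
$$\rho_i^2(x)\le44\,\ell\log_2(N+1),\qquad\mathbb E\rho_i^2(z_N)\le42\,\ell.$$
*Consequently, under the standing assumptions and with a random order, $\mathbb E\,d^2(x_n,P_\Gamma u)\to0$ if $\alpha_n\log N_n\to0$ or if $T=I$.*

*Proof* Let $f$ be one of the functions, normalized by $f(p)=\min f=0$, and let $J$ be its resolvent. Inequality (2.2) with $w=Jz$, and Lemma 2.1(iii), give respectively
$$d^2(Jv,Jz)-d^2(v,Jz)\le2f(Jz)-d^2(v,Jv),$$
$$d^2(Jv,z)+d^2(v,Jz)-d^2(Jv,Jz)-d^2(v,z)\le d^2(v,Jv)+d^2(z,Jz).$$
Add these, and use (2.2) with $(v,w)=(z,p)$. We obtain
$$d^2(Jv,z)-d^2(v,z)\le2f(Jz)+d^2(z,Jz)\le d^2(z,p)-d^2(Jz,p).$$
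Apply this with $z=z_r$, $v=z_{j-1}$ and $J=J_{\pi(j)}$ for $r<j\le t$. Given the first $r$ indices, $\pi(j)$ has the same distribution as $\pi(r+1)$. Summing over $j$ gives
$$\mathbb E\,d^2(z_r,z_t)\le(t-r)\ell_r.\tag{4.1}$$

Let $1\le s\le N$ and $h=\lfloor\log_2(s+1)\rfloor$. For $0\le k<h$, choose $r_k$ minimizing $\ell_r$ on $I_k=\{2^k-1,\dots,2^{k+1}-2\}$, and put $r_h=s$. Then $r_0=0$ and $r_{k+1}-r_k\le3\cdot2^k$. By (4.1),
$$\|d(z_0,z_s)\|_2\le\sum_{k<h}\Big(3\sum_{r\in I_k}\ell_r\Big)^{1/2}\le\sqrt{3h\ell}.$$
By (3.2), some $s$ has $g_s^2\le10\ell$. Now (3.3) gives the first bound, since $(\sqrt{10}+2\sqrt3)^2<44$.

Also by (3.2), some $k\le N/2$ has $g_{N-k}^2\le20\ell$. If $k\ge1$, choose $r\le N-k$ with $\ell_r\le2\ell/N$. Then (4.1) gives $\|d(z_r,z_{r+k})\|_2^2\le\ell$, and (3.3) gives $g_N^2\le(\sqrt{20}+2)^2\ell\le42\ell$.

The convergence claims follow from Lemma 3.2. For $T=I$, argue as in Case (ii) of Theorem 3.3. ∎

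### 4.2 Examples

We now prove Theorem 3.6. The *window* of $n$ is the set of integers $j$ with $n\le j\le n+1/\alpha_n$. By C4, $\alpha_j\ge\alpha_n/(1+\kappa)$ on this window.

Let $\{x_j^n\}_{j\ge n}$ be generated by (1.2), with the same permutations, from $x_n^n=p$. Put $\sigma_j=1-\prod_{l=n}^{j-1}(1-\alpha_l)$.

**Lemma 4.2** *Let $u\ne p$ and $K\ge1$. Suppose that for infinitely many $n$ there are numbers $r_j\le\mathbb E\,d(x_j^n,p)/d(u,p)$ such that $r_n=0$ and*
$$r_{j+1}\ge\alpha_j+(1-\alpha_j)(r_j-K\alpha_n\sigma_j)\tag{4.2}$$
*throughout the window of $n$. Then $\mathbb E\,d^2(x_n,p)\not\to0$.*

*Such numbers exist for a given $n$ if each sweep $\Phi$ in its window satisfies $T\Phi([p,u])\subset[p,u]$ and*
$$\mathbb E\,d(T\Phi v,p)\ge(1-K\alpha_n)\,d(v,p)\qquad(v\in[p,u]).\tag{4.3}$$

*Proof* The sequence $\sigma_j$ increases and satisfies $\sigma_{j+1}=\alpha_j+(1-\alpha_j)\sigma_j$. Induction using (4.2) gives $\sigma_j-r_j\le(j-n)K\alpha_n\sigma_j$. For large $n$ and $h=\lfloor1/(2K\alpha_n)\rfloor$, it follows that
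$$r_{n+h}\ge\tfrac12\sigma_{n+h}\ge\tfrac12\big(1-e^{-1/(4K(1+\kappa))}\big)=:c>0.$$
Each step of (1.2) is nonexpansive, so $d(x_j,x_j^n)\le d(x_n,p)$. Hence $\mathbb E\,d(x_{n+h},p)+\mathbb E\,d(x_n,p)\ge c\,d(u,p)$ for infinitely many $n$.

Under (4.3), take $r_j=\mathbb E\,d(x_j^n,p)/d(u,p)$. Then $x_j^n\in[p,u]$ and $r_j\le\sigma_j$, and (4.2) follows. ∎

In the first three examples we define the operators in stages. At stage $k$, suppose that $m$ *old* operators have been defined. We choose a large $n=n_k>n_{k-1}$ with $N_n\ge2m$ and append a block of at most $N_n/2$ *new* operators. We then append zero operators up to the index $N_{\lceil n+1/\alpha_n\rceil}$. The resolvent of the zero operator is the identity. So every sweep in the window of $n$ amounts to a uniformly random ordering of the old and new operators.

**Example 4.3** (Proof of Theorem 3.6(i)) Let $X=\mathbb C$, $Tz=\mathrm iz$ and $u=\mathrm i$. Let $\mathcal N$ be the normal cone operator of the closed upper half-plane. For $0<\theta<\pi/2$, the operator
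$$A^\theta z=\mathrm i(\tan\theta)z+\mathcal N(z)$$
is maximal monotone and has $0$ as a zero. Thus $\Gamma=\{0\}$. On the first quadrant its resolvent is
$$re^{\mathrm i\omega}\longmapsto r\cos\delta\;e^{\mathrm i(\omega-\delta)},\qquad\delta=\min\{\theta,\omega\}.$$
For $\omega\ge\theta$ this is division by $1+\mathrm i\tan\theta$. For $\omega<\theta$ it holds because $\mathrm ir(\sin\omega-\tan\theta\cos\omega)\in\mathcal N(r\cos\omega)$.

At stage $k$, choose $n$ so that $q=\lfloor\sqrt{N_n/2}\rfloor$ satisfies $\alpha_nq\ge k$. The new block consists of $q^2$ copies of $A^{\pi/(2q)}$. The squares of the angles in each block sum to $\pi^2/4$.

Start a sweep at $r\mathrm i$. The point reaches the positive real axis no later than the $q$-th new operator, and then stays fixed. Hence $T\Phi(r\mathrm i)=r\mathrm i\prod_s\cos\delta_s$, where the $\delta_s$ are the angles turned.

The new operators contribute at most $\pi^2/(4q)$ to $\sum\delta_s^2$. A given old operator precedes the $q$-th new one with probability $q/(q^2+1)\le1/q$. There are $k-1$ old blocks, so
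$$1-\mathbb E\prod_s\cos\delta_s\le\tfrac12\,\mathbb E\sum_s\delta_s^2\le\frac{k\pi^2}{8q}\le2\alpha_n.\tag{4.4}$$
Thus (4.3) holds with $K=2$. ∎

**Example 4.4** (Proof of Theorem 3.6(ii)) Keep $X$, $T$ and $u$. For $0\le\omega\le\pi/2$, let $Q_\omega=\{z:\operatorname{Im}(e^{-\mathrm i\omega}z)\le0\}$. The projection onto $Q_\omega$ fixes a point $re^{\mathrm i\omega'}$ of the first quadrant if $\omega'\le\omega$. Otherwise it maps that point to $r\cos(\omega'-\omega)e^{\mathrm i\omega}$.

Put $q=\lfloor\log_4(N_n/2)\rfloor$. For $1\le j\le q$, the new block contains $2^{2q-j}$ copies of the projection with $\omega=\frac\pi2(1-j/q)$. We call these the operators of *level* $j$. There are fewer than $4^q$ new operators in all. Again $T\Phi(r\mathrm i)=r\mathrm i\prod_s\cos\delta_s$.

The probability that some old operator precedes every operator of level $q$ is at most $m2^{-q}$. Outside this event the old operators do not move the point. The point then starts at level $0$, and from level $j$ it jumps to level $j+h_j$. Here $j+h_j$ is the level of the first operator in the sweep whose level exceeds $j$. We have
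$$\mathbb P(h_j=h)\le2^{1-h},\qquad\text{so}\qquad\mathbb Eh_j^2\le12.$$
There are $q$ possible starting levels. For $q$ large in terms of $m$, it follows that
$$1-\mathbb E\prod_s\cos\delta_s\le m2^{-q}+\tfrac12\cdot12q\Big(\frac{\pi}{2q}\Big)^2\le\frac{15}{q}.\tag{4.5}$$
By hypothesis, there is $c>0$ such that $\alpha_nq\ge c$ for infinitely many $n$. Choosing the $n_k$ among these gives (4.3) with $K=\max\{1,15/c\}$. ∎

When $T=I$, the sweep itself has to return the point to where it started. We use a long closed orbit that spends little time where the old operators act.

**Example 4.5** (Proof of Theorem 3.6(iii)) Let $X=\mathbb Ru\oplus H_1\oplus H_2\oplus\cdots$ be a real Hilbert space with $\|u\|=1$. The finite-dimensional space $H_k$ is chosen at stage $k$. In this example, $m$ counts only the nonzero old operators.

Put $q=q_k=\lfloor(N_n/2)^{1/3}\rfloor$ and $M=q^3$. By hypothesis, there is $c>0$, independent of $k$, for which we can choose $n$ with
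$$\alpha_nq\ge c,\qquad q\ge400\cdot2^k,\qquad q\ge9m^4.$$
For integers $q<\nu<3q$, set
$$c_\nu=\frac1q\Big(1-\frac{|\nu-2q|}{q}\Big),\qquad\theta_\nu=\frac{2\pi\nu}{M}\le\frac{6\pi}{q^2}.$$
Then $\sum c_\nu=1$. Identify $W=\mathbb Ru\oplus H_k$ isometrically with $\mathbb C^{2q-1}$, with its real inner product, so that $u=(\sqrt{c_\nu})_\nu$.

The new block consists of $M$ copies of the operator that multiplies coordinate $\nu$ by $\mathrm i\tan\theta_\nu$ and vanishes on $W^\perp$. This operator is skew-symmetric with kernel $W^\perp$. Hence $\Gamma=\{0\}$.

Its resolvent $J$ multiplies coordinate $\nu$ by $\cos\theta_\nu\,e^{-\mathrm i\theta_\nu}$. Let $U$ multiply that coordinate by $e^{-\mathrm i\theta_\nu}$ and fix $W^\perp$. Then $U^M=I$ and $\|J-U\|\le18\pi^2/q^4$.

Let $\bar\Phi$ be the expectation of the sweep $\Phi$. We claim that
$$\|\bar\Phi u-u\|\le181/q.\tag{4.6}$$

*Step 1: the orbit.* Put $\chi(s)=\langle U^su,u\rangle=\sum c_\nu\cos(s\theta_\nu)$ and $G(s)=\sum_{r=0}^{s-1}\chi(r)$. Let $S$ be uniform on $\{0,\dots,M\}$.

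The Fejér kernel $\mathcal F(t)=\sum_{|l|<q}(1-|l|/q)e^{\mathrm ilt}$ is nonnegative. We have $|\chi(s)|\le\mathcal F(2\pi s/M)/q$ and $\sum_{s<M}\mathcal F(2\pi s/M)=M$. Also,
$$G(s)=\frac12+\operatorname{Re}\sum_\nu\frac{c_\nu e^{\mathrm is\theta_\nu}}{e^{\mathrm i\theta_\nu}-1},\qquad G(0)=G(M)=0.$$
Here $|e^{\mathrm i\theta_\nu}-1|\ge4q/M$ and $\sum c_\nu^2\le1/q$. By Parseval's identity, the sum in this formula has mean square at most $M/16$ over $0\le s<M$. Consequently
$$\mathbb E|\chi(S)|\le2/q,\qquad\mathbb E|G(S)|\le\sqrt M.\tag{4.7}$$

*Step 2: the old operators.* Write their resolvents as $I-D_j$, for $1\le j\le m$. Each $D_j$ vanishes on $H_k$, and
$$D_ju=\beta_ju+v_j,\qquad v_j\in H_1\oplus\dots\oplus H_{k-1},\qquad\|v_j\|\le1.$$
In particular $Uv_j=v_j$. For an operator from stage $l$, we have $0\le\beta_j\le36\pi^2/q_l^4$, since $\beta_j$ is a weighted average of the squared sines of that stage's angles. Therefore
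$$\sum_j\beta_j\le\sum_l36\pi^2/q_l\le1.$$

Let $\Phi'$ be the sweep with every new factor $J$ replaced by $U$. Then $\|\Phi-\Phi'\|\le18\pi^2/q$. Let $s_j$ be the number of new factors that act before the old factor $j$; it is uniform on $\{0,\dots,M\}$. Let $P_j$ be the product of the factors of $\Phi'$ that act after $j$.

Remove the old factors one at a time, earliest first. Since $U^M=I$ and $D_jU^su=\chi(s)D_ju$, we obtain
$$\Phi'u-u=-\sum_j\chi(s_j)\,P_j(\beta_ju+v_j).\tag{4.8}$$
By (4.7), the terms involving $\beta_j$ contribute at most $2/q$ to the norm of the expectation.

*Step 3: cancellation.* Fix $j$ and condition on the relative order of all the other factors. Then $j$ is inserted uniformly into one of $M+m$ places. The other old factors divide these places into $m$ runs.

Because $Uv_j=v_j$, the vector $P_jv_j$ is constant on each run. On a run, $s_j$ takes each value in an integer interval $[s',s'']$ once, and
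$$\sum_{s=s'}^{s''}\chi(s)=G(s'')-G(s')+\chi(s'').$$
The endpoints of these intervals are $0$, $M$, and the $s_l$ with $l\ne j$, each $s_l$ occurring twice. By (4.7),
$$\big\|\mathbb E[\chi(s_j)P_jv_j]\big\|\le\frac{m+2\sum_{l\ne j}\mathbb E|G(s_l)|}{M+m}\le\frac{3m}{\sqrt M}.$$
The sum over $j$ is at most $3m^2q^{-3/2}\le1/q$. Since $18\pi^2+3<181$, this proves (4.6).

*Step 4: conclusion.* On the window of $n$, linearity and independence give
$$\mathbb Ex_{j+1}^n=\alpha_ju+(1-\alpha_j)\bar\Phi\,\mathbb Ex_j^n.$$
So $\mathbb Ex_j^n$ is a combination of the vectors $\bar\Phi^lu$ with nonnegative coefficients of sum $\sigma_j$. Since $\|\bar\Phi\|\le1$, (4.6) yields $\|(\bar\Phi-I)\mathbb Ex_j^n\|\le181\sigma_j/q$. Hence $r_j=\langle\mathbb Ex_j^n,u\rangle$ satisfies (4.2) with $K=\max\{1,181/c\}$. ∎

**Example 4.6** (Proof of Theorem 3.6(iv)) Choose $o,v,w$ with $[o,v]\cap[v,w]\cap[w,o]=\emptyset$. Project $[v,w]$ onto the closed ball about $o$ of radius $d(o,[v,w])>0$. The result is a Lipschitz curve on the bounding sphere. It is not constant, since otherwise the point of $[v,w]$ nearest to $o$ would lie on all three sides. Traversing it forwards and backwards gives a closed, nonconstant, $\Lambda$-Lipschitz curve $\gamma$ on $[0,1]$.

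Write $\bigcap_t[o,\gamma(t)]=[o,p]$. Then $d(p,\gamma(t))$ is a constant $\varrho>0$, and $\bigcap_t[p,\gamma(t)]=\{p\}$. Let $t_1,t_2,\dots$ be the dyadic numbers $1,\frac12,\frac14,\frac34,\frac18,\dots$, and let $J_i$ be the projection onto $[p,\gamma(t_i)]$. By continuity, $\Gamma=\{p\}$. Order each sweep by increasing $t_i$, and let $u$ be the midpoint of $[p,\gamma(0)]$.

Let $z\in[p,\gamma(t)]$ with $r=d(z,p)\le\varrho/2$. Suppose that its projection onto $[p,\gamma(t')]$ is at distance $r'\le r$ from $p$. With $\varepsilon=d(\gamma(t),\gamma(t'))$, Lemma 2.1(i) gives
$$\varrho-r'\le d(z,\gamma(t'))\le\sqrt{(\varrho-r)^2+r\varepsilon^2/\varrho}\le\varrho-r+r\varepsilon^2/\varrho^2.$$
So $r'\ge r(1-\varepsilon^2/\varrho^2)$.

The points $0,t_1,\dots,t_N$ have gaps of at most $2/N$. A sweep of length $N$ therefore maps $[p,u]$ into itself and reduces distances to $p$ by a fraction of at most $2\Lambda^2/(\varrho^2N)$. There is $c>0$ with $\alpha_nN_n\ge c$ for infinitely many $n$, and (4.3) holds on the windows of these $n$ with a fixed $K$. ∎

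**Remark 4.7** The factors $N^{1/2}$, $N^{1/3}$ and $\log N$ in Theorems 3.1 and 4.1 are optimal up to constants. Fix the first block of an example, form the second block for a large $N$, pad with zero operators, and take $x=u$.

- In Example 4.3, the first inequalities of (4.4) give $\ell=O(N^{-1/2})$, while $\rho_1(u)$ is a positive constant.
- In Example 4.4, (4.5) gives $\ell=O(1/\log N)$, while the operators of level $q$ have residual $1$ at $u$.
- In Example 4.5, (4.6) shows that both $\ell$ and $\mathbb E\|z_N-u\|^2$ are at most $362/q=O(N^{-1/3})$. Hence $\mathbb E\rho_1^2(z_N)\to\rho_1^2(u)>0$.
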